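# An Accelerated Cutting Plane Method for Sums of Nonsmooth Convex Functions with Sparse Subgradients

Claude

*Autonomous unpublished manuscript*

We consider the minimisation of a sum of $n$ nonsmooth convex functions over $[0,1]^m$. Each function has its own first order oracle, whose subgradients have $\ell_1$-norm at most one and at most $k$ nonzero entries. The supports are unknown and vary with the query point, so every function may depend on all variables. A randomised method is presented that reaches error $\varepsilon n$ with $\tilde O(\sqrt k\,d+k^{1/4}\sqrt{nd/\varepsilon})$ oracle calls, where $d=n+m$. For bounded $k$ and $m=O(n)$ these are $\tilde O(1/\sqrt\varepsilon)$ calls per function. The result applies to Lagrangian relaxation of packing problems with sparse 0/1 columns and profits in $[0,1]$. Conversely, for every $\gamma>0$, $m\ge n$ and sufficiently small $\varepsilon\ge1/n$, every randomised method needs $\Omega(m+\varepsilon^\gamma\sqrt{nm/\varepsilon})$ calls on some sum with $k\le\varepsilon^{-\gamma}$. Only oracle calls are counted.

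**Keywords:** cutting plane methods, Lagrangian relaxation, oracle complexity

**MSC 2020:** 90C25; 90C06, 90C60, 68Q17

## 1 Introduction

Let $Y=[0,1]^m$, $R=\{1,\dots,n\}$ and $b\in\mathbb R^m$ be given. We study the problem

$$\text{minimise}\quad f(y):=\langle b,y\rangle+\sum_{r\in R}f_r(y)\quad\text{subject to}\quad y\in Y. \tag{P}$$

Here $f_r(y)=\max\{\ell(y):\ell\in W_r\}$ for an unknown, possibly infinite, set $W_r$ of affine *minorants* with $\|\nabla\ell\|_1\le1$. An *oracle call* specifies $r\in R$ and $y\in Y$ and returns a maximising $\ell\in W_r$. Keeping only the minorants returned so far gives the *cutting plane models* $\hat f_r\le f_r$ and $\hat f\le f$.

In Lagrangian relaxation a call solves one subproblem, and these calls often dominate the work. Fischer and Helmberg [4] proposed to save calls by evaluating different subproblems at different frequencies. Their most general scenario, that of lazy separable functions, is motivated by packing constraints: a subproblem may touch very many resources, but each of its solutions uses only a few. They prove convergence without a bound on the number of calls. We ask how many calls are needed, and we express laziness by the following condition on the subgradients.

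**Definition 1.** Problem (P) is *$s$-lazy*, $1\le s\le m$, if for each $r$ the gradients of $W_r$ lie in a union of at most $e^s$ linear subspaces of dimension at most $s$. The algorithm knows $s$ but not the subspaces.

If all gradients have at most $k$ nonzero entries, then $s=O(k\log(2m))$. If each $W_r$ has at most $N$ elements, sparse or not, then $s=O(\log(2N))$. For an accuracy $\varepsilon\in(0,1)$ put

$$d:=n+m,\qquad q:=\min\{n,1/\varepsilon\}.$$

The symbol $\tilde O$ hides a fixed power of $\log(d/\varepsilon)$.

**Theorem 2.** *There is a randomised algorithm for $s$-lazy problems that makes*

$$\tilde O\big(\sqrt s\,d+s^{1/4}\sqrt{ndq}\big)$$

*oracle calls and, with probability at least $9/10$, returns $y\in Y$ with $f(y)\le\min_Y\hat f+\varepsilon n\le\min_Yf+\varepsilon n$.*

**Theorem 3.** *For every $\gamma>0$ there are $c,q_0>0$ with the following property. Let $m\ge n$ and $q\ge q_0$. Suppose that a randomised algorithm returns $y\in Y$ with $f(y)\le\min_Yf+\varepsilon n$ with probability at least $9/10$, on every instance of (P) whose gradients have at most $q^\gamma$ nonzero entries. Then it makes at least*

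$$c\big(m+q^{-\gamma}\sqrt{nmq}\big)$$

*calls in the worst case.*

Thus, for $m\ge n$ and $\varepsilon\ge1/n$, the complexity is $m+\sqrt{nm/\varepsilon}$, up to logarithms and small powers of $1/\varepsilon$, when the sparsity is a small power of $1/\varepsilon$. For $m=n$ the optimal exponent of $1/\varepsilon$ is $1/2$, as in smooth optimisation. The method is sequential, and we do not bound the arithmetic between calls, which involves high-dimensional integrals. We do not claim optimality for $n\gg m$.

A plain cutting plane method on the epigraphs needs $\tilde O(d)$ cuts. Near the end only an $\varepsilon$-fraction of the oracles may be able to supply one, so each cut may cost $1/\varepsilon$ calls. Our method pays this price only for very deep cuts. It keeps a strictly feasible *centre* $v$ and repeats three steps.

**1. Candidate selection.** The candidate $z$ is a common centroid of several measures attached to the localisation polytope. It is chosen so that a cut whose violation at $z$ exceeds $D$ times its slack at $v$ reduces a potential by $\Omega(D)$.

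**2. Search.** Oracles are sampled until a cut is found whose depth pays for the sampling. If none is found, the candidate is accepted, although it may be infeasible.

**3. Centre update.** The centre moves towards the average of $\tilde O(D)$ accepted candidates. Reweighting the oracles ensures that moderate violations average out.

For small $s$, the accepted candidates cost about $nD$ calls and the deep cuts about $d/(D\varepsilon)$. Balancing the two gives Theorem 2. Section 2 constructs the candidates and Section 3 analyses the method. Section 4 treats packing problems, and Section 5 proves Theorem 3.

**Literature review.** Cutting plane methods applied to $f$ need $\tilde O(nm)$ calls [16]. Dong, Jiang, Lee, Padmanabhan and Ye [3] need $\tilde O(\sum_r|J_r|)$ calls if $f_r$ depends only on a known set $J_r$ of coordinates. For lazy functions this may again be $\tilde O(nm)$. Smoothing with accelerated variance reduction gives $\tilde O(n+\sqrt{nm}/\varepsilon)$ calls to the stronger proximal oracles [18].

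For block-angular packing and resource sharing, multiplicative weight methods use $\tilde O(d/\varepsilon^2)$ calls [6, 12]. They require no sparsity, guarantee a relative error and have cheap iterations. For bipartite matching, the auction algorithm uses $O(n/\varepsilon)$ calls [14].

Several of our ingredients are known. Separating between a feasible point and a candidate is the in-out strategy [1], and reweighting constraints goes back to Clarkson [2]. Centroids of exponentially tilted measures are used in [3]. Volumes of inflated bodies serve as potentials in contextual search [7], and deep cuts yield fast rates on $\ell_1$-balls in [8]. The lower bound uses a hidden chain as in [13, 18], routed through a structure inspired by tree codes [15].

## 2 The Potential Framework

Let $P\subset\mathbb R^d$ be a convex body, i.e. compact and convex with nonempty interior. For a positive definite matrix $C$ and $G\sim N(0,C^{-1})$ define

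$$\begin{aligned}
w_C(P)&:=\mathbb E\max_{x\in P}\langle G,x\rangle,\qquad \Lambda_0(P,\theta):=\ln\int_Pe^{\langle\theta,x\rangle}dx,\\
\Lambda_C(P,\theta)&:=\ln\mathbb E\exp\max_{x\in P}\big(\langle G+\theta,x\rangle-\tfrac12x^TC^{-1}x\big).
\end{aligned}$$

All three are monotone in $P$. The quantity $\exp\Lambda_I(P,0)$ is the Wills functional of $P$. Derivatives of $\Lambda_0$ and $\Lambda_C$ refer to $\theta$. For an affine function $\sigma$ we write $\|\sigma\|_C:=(\nabla\sigma^TC\,\nabla\sigma)^{1/2}$.

We rely on three published results.

**Theorem 4.**

*(i) ([9, Lemmas 5.4 and 5.5]) If a real random variable $X$ has a log-concave density and standard deviation $\beta$, then $\Pr(X\le\mathbb EX-t\beta)\ge1/e-t$ for $t\ge0$.*

*(ii) ([10, 17]) $\Lambda_C(P,0)\le w_C(P)$.*

*(iii) ([11, Theorem 1.3 and (2.8)]) Let $X\in\mathbb R^d$ be log-concave with mean zero and identity covariance, and let $G\sim N(0,I)$. Then $\mathbb E_G(\mathbb E_X|\langle G,X\rangle|^d)^{1/d}\le c_0d\ln^2(1+d)$ for an absolute constant $c_0\ge1$.*

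**Lemma 5.** *Let $\sigma$ be affine and nonconstant, and suppose that $P':=\{x\in P:\sigma(x)\ge0\}$ is a convex body.*

*(i) $\Lambda_0$ and $\Lambda_C$ are convex and smooth in $\theta$. We have $\Lambda_C(P,\theta)\ge\langle\theta,x\rangle$ for all $x\in P$, and $\Lambda_0(P,\theta)\ge\langle\theta,\bar x\rangle+\ln\operatorname{vol}P$ for the centroid $\bar x$ of $P$.*

*(ii) Let $z=\nabla\Lambda_0(P,\theta)$ and $\Sigma=\nabla^2\Lambda_0(P,\theta)$. If $\sigma(z)\le\|\sigma\|_\Sigma/10$, then $\Lambda_0(P',\theta)\le\Lambda_0(P,\theta)-1/5$.*

*(iii) Let $z=\nabla\Lambda_C(P,\theta)$. If $\sigma(z)\le-5\|\sigma\|_C$, then $\Lambda_C(P',\theta)\le\Lambda_C(P,\theta)-1/5$.*

**Proof.** After a linear change of variables, $C=I$. Completing the square gives

$$e^{\Lambda_I(P,\theta)}=(2\pi)^{-d/2}e^{-|\theta|^2/2}\int_{\mathbb R^d} e^{-V(x)}dx,\qquad V(x):=\tfrac12\operatorname{dist}(x,P)^2-\langle\theta,x\rangle. \tag{1}$$

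(i) Smoothness follows by differentiating the integrals, and convexity from Hölder's inequality. The first lower bound follows from $\mathbb E\exp(\langle G,x\rangle-|x|^2/2)=1$, and the second from Jensen's inequality.

(ii) The probability measure on $P$ with density proportional to $e^{\langle\theta,x\rangle}$ has mean $z$ and covariance $\Sigma$. By Theorem 4(i), the cut removes mass at least $1/e-1/10>1/4$.

(iii) Scale $\sigma$ so that $a:=\nabla\sigma$ has length one. Let $X$ have density proportional to $e^{-V}$, and let $\Pi$ be the projection onto $P$. By (1), $z=\mathbb EX-\theta$. The map $\nabla V(x)=x-\Pi(x)-\theta$ is 1-Lipschitz, so integration by parts gives

$$\mathbb E\langle a,\nabla V(X)\rangle^2=\mathbb E\,a^T\nabla^2V(X)a\le1.$$

Hence, with probability at least $1/e-1/9>1/4$, both $\langle a,X-\theta\rangle\le\langle a,z\rangle$ and $\langle a,\nabla V(X)\rangle\ge-3$ hold. On this event $\sigma(\Pi(X))\le\sigma(z)+3\le-2$. Since $P'\subseteq P$, the projection inequality yields

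$$\operatorname{dist}(X,P')^2\ge\operatorname{dist}(X,P)^2+\operatorname{dist}(\Pi(X),P')^2\ge\operatorname{dist}(X,P)^2+4.$$

The integral in (1) is therefore multiplied by at most $1-(1-e^{-2})/4<e^{-1/5}$. □

We need one point at which (ii) and several instances of (iii) apply together. Fix finitely many matrices $C_i$ with weights $\omega_i>0$, $i\ge1$, and a weight $\omega_0$ such that

$$\sum_{i\ge1}\omega_iw_{C_i}(P)\le\omega_0d. \tag{2}$$

The *potential* of $P$ is

$$\Psi(P):=\min\Big\{\omega_0\Lambda_0(P,\theta_0)+\sum_{i\ge1}\omega_i\Lambda_{C_i}(P,\theta_i)\ :\ \sum_{i\ge0}\omega_i\theta_i=0\Big\}.$$

If $P$ contains the ball of radius $\rho$ about its centroid, then by Lemma 5(i) the objective is at least $\omega_0\ln\operatorname{vol}P+\rho\sum_{i\ge1}\omega_i|\theta_i|$. So the minimum is attained. At a minimiser the Lagrange conditions read

$$\nabla\Lambda_0(P,\theta_0)=\nabla\Lambda_{C_i}(P,\theta_i)=:z\qquad\text{for all }i.$$

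We call $z\in P$ the *candidate* and $\Sigma:=\nabla^2\Lambda_0(P,\theta_0)$ its *covariance*.

**Lemma 6.** *Under (2),*

$$\omega_0\ln\operatorname{vol}P\le\Psi(P)\le\omega_0(\ln\operatorname{vol}P+d),\qquad w_\Sigma(P)\le\bar w:=8ec_0\,d\ln^2(1+d).$$

**Proof.** The lower bound on $\Psi$ was just shown. For the upper bound take all $\theta_i=0$ and use Theorem 4(ii).

Now consider a minimiser and any $x\in P$. For $i\ge1$, Lemma 5(i) and convexity give

$$\langle\theta_i,x\rangle\le\Lambda_{C_i}(P,\theta_i)\le\Lambda_{C_i}(P,0)+\langle\theta_i,z\rangle.$$

Summing with the weights and using Theorem 4(ii) and (2), we get $\langle\theta_0,x-z\rangle\ge-d$. Let $X$ have density proportional to $e^{\langle\theta_0,\cdot\rangle}$ on $P$, and put $P_x:=(3x+P)/4\subseteq P$. By Jensen's inequality,

$$\Pr(X\in P_x)=4^{-d}\,\mathbb E\exp\big(\tfrac34\langle\theta_0,x-X\rangle\big)\ge(4e)^{-d}.$$

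Given $a\in\mathbb R^d$, choose $x\in P$ maximising $|\langle a,x-z\rangle|$. On $P_x$ this function is at least half its maximum. Thus

$$\max_{x\in P}|\langle a,x-z\rangle|\le8e\,\big(\mathbb E|\langle a,X-z\rangle|^d\big)^{1/d}.$$

Average over $a\sim N(0,\Sigma^{-1})$ and apply Theorem 4(iii) to $\Sigma^{-1/2}(X-z)$. □

The bound $\bar w$ does not depend on the $C_i$. So the covariances found in one phase can supply the matrices of the next, and no loss accumulates.

## 3 The Accelerated Cutting Plane Method

Choose $y^0$ minimising $\langle b,\cdot\rangle$ on $Y$ and call every oracle there. Subtracting constants, we may assume that $f_r(y^0)=0$ and that the linear term is $\langle b,y-y^0\rangle$. Then $-1\le\hat f_r\le f_r\le1$ on $Y$ and $-n\le\min_Y\hat f\le f(y^0)=0$.

We work with points $x=(y,u)\in\mathbb R^m\times\mathbb R^n$ of *cost* $\varphi(x):=\langle b,y-y^0\rangle+\sum_ru_r$. A *cut of $r$* is a function $\sigma(x)=u_r-\ell(y)$ with $\ell\in W_r$. The point $x$ *violates* $r$ if $u_r<f_r(y)$. One call decides this, and in that case it supplies a cut with $\sigma(x)<0$.

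For a level $\lambda\in[-n,0]$ put

$$P_0:=\{x\in Y\times[-2,2]^n:\varphi(x)\le\lambda\}.$$

Every cut satisfies $\sigma\ge-3$ on $P_0$. The localisation polytope $P$ will always be $P_0$ intersected with halfspaces $\{\sigma\ge0\}$ of cuts already returned.

**Observation 7.** *If $\min_Y\hat f\le\lambda-\varepsilon n$, then $\operatorname{vol}P\ge(\varepsilon/4)^d\operatorname{vol}P_0>0$.*

**Proof.** Let $\hat y$ minimise $\hat f$, and put $x:=(\hat y,(\hat f_r(\hat y)+\varepsilon)_r)\in P_0$. Decreasing $u$ slightly makes the cost constraint strict, so $P_0$ has interior points. All returned cuts have $\sigma(x)\ge\varepsilon$. Hence $x+\frac\varepsilon4(P_0-x)\subseteq P$. □

With a sufficiently large absolute constant $c_1$, set

$$\mathcal L:=c_1\ln(d/\varepsilon),\qquad\alpha:=40\sqrt{s+\mathcal L},\qquad H:=\lceil7\mathcal L\rceil.$$

Let $D=2^J$ be the least power of two with $D\ge\sqrt{\alpha dq/n}$, and set

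$$T:=\lceil16D\ln(2n)\rceil,\qquad\kappa:=8(J+2)\mathcal L.$$

The method runs in *phases*. A phase starts with a centre $v\in Y\times\mathbb R^n$ and positive definite matrices $\Sigma_1,\dots,\Sigma_T$ satisfying two invariants:

$$w_{\Sigma_t}(P)\le\bar w\quad\text{for all }t, \tag{Inv1}$$

$$\text{every cut }\sigma\text{ has }\ \sigma(v)\ge\frac{\|\sigma\|_{\Sigma_t}}{8\alpha}\ \text{ for at least }T/4\text{ indices }t. \tag{Inv2}$$

Condition (Inv2) covers all cuts, including unknown ones. In particular $\sigma(v)>0$, so the $y$-part of $v$ has objective value at most $\varphi(v)$. Both invariants hold for $P=P_0$, $v=(y^0,\mathbf 1)$ and $\Sigma_t=I$, because $w_I(P_0)\le2d$, $\sigma(v)\ge1$ and $\|\sigma\|_I\le\sqrt2$.

### 3.1 Candidate Selection and Search

Throughout a phase, $\Psi$ is formed with

$$C_{t,j}:=\Big(\frac{2^j}{40\alpha}\Big)^2\Sigma_t,\qquad\omega_{t,j}:=\frac{2^j}T,\qquad\omega_0:=\frac{40\alpha(J+1)\bar w}d, \tag{3}$$

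where $1\le t\le T$ and $0\le j\le J$. Since $P$ only shrinks, (Inv1) implies (2) during the whole phase.

Given the candidate $z$ and its covariance $\Sigma$, draw independent $\xi_1,\dots,\xi_H\sim N(0,\Sigma)$. The *grade* $h_r$ of $r\in R$ is defined as follows.

- If $(z+2^jv)/(1+2^j)$ violates $r$ for some $j\in\{0,\dots,J\}$, then $h_r:=2^{j+1}$ for the largest such $j$.
- Otherwise, if one of the *probes* $z+\xi_i/\alpha$ violates $r$, then $h_r:=1$.
- Otherwise $h_r:=0$.

The cut returned at the point that determines a positive grade is its *witness*. A grade costs at most $J+1+H$ calls. Directly from the definition,

$$1\le h_r\le D\quad\Longrightarrow\quad\sigma(z)\ge-h_r\,\sigma(v)\ \text{ for every cut }\sigma\text{ of }r. \tag{4}$$

Algorithm 1 also receives a probability vector $p$ on $R$. It computes grades when they are needed, at most once for each index.

> **Algorithm 1: Search**
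>
> 1. Compute $z$ and $\Sigma$ and draw the $\xi_i$. Abort if the $y$-part of a probe lies outside $Y$.
> 2. For $j=0,\dots,J+1$, draw $\lceil\kappa2^j\rceil$ independent indices from $p$. If one has $h_r\ge2^j$, return its witness.
> 3. Draw $\lceil\mathcal L/\varepsilon\rceil$ independent uniform indices. If one has $h_r=2D$, return its witness.
> 4. Compute all remaining grades and *accept* $(z,\Sigma,h)$.

A search is *regular* if it does not abort and has the following properties.

- **(R1)** A witness of grade 1 satisfies $\sigma(z)\le\|\sigma\|_\Sigma/10$.
- **(R2)** If $h_r=0$, then $\sigma(z)\ge\|\sigma\|_\Sigma/\alpha$ for every cut $\sigma$ of $r$.
- **(R3)** If the search accepts, then $\sum_rp_rh_r\le1/8$ and at most $\varepsilon n$ indices have $h_r=2D$.

The next lemma is the only place where laziness is used.

**Lemma 8.** *Conditionally on the past, a search is irregular with probability at most $(dH+n+J+3)e^{-\mathcal L}$.*

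**Proof.** The gradients of all cuts and of the functions $y_i$ and $1-y_i$ lie in at most $de^s$ subspaces of dimension at most $s+1$. On one such subspace, the supremum of $|\langle a,\xi_i\rangle|/(a^T\Sigma a)^{1/2}$ is distributed as the length of a standard Gaussian vector of that dimension. By Gaussian concentration it exceeds $\alpha/10=4\sqrt{s+\mathcal L}$ with probability at most $e^{-s-\mathcal L}$. So, except with probability $dHe^{-\mathcal L}$, all these functions satisfy

$$|\sigma(z+\xi_i/\alpha)-\sigma(z)|\le\|\sigma\|_\Sigma/10\qquad\text{for all }i.$$

This gives (R1). The functions $y_i$ and $1-y_i$ are nonnegative on $P$, so Theorem 4(i) forces $\sigma(z)>\|\sigma\|_\Sigma/10$ for them. Hence the search does not abort.

If $r$ has a cut with $\sigma(z)<\|\sigma\|_\Sigma/\alpha$, then each probe violates this cut with probability greater than $0.15$. So (R2) fails with probability at most $n\cdot0.85^H\le ne^{-\mathcal L}$.

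Finally, fix the $\xi_i$, and with them all grades. If $\{r:h_r\ge2^j\}$ has $p$-mass above $2^{-j}/(8(J+2))$, round $j$ of step 2 misses it with probability at most $e^{-\mathcal L}$. If none of the $J+2$ masses is that large, then $\sum_rp_rh_r\le1/8$. Likewise, step 3 misses a set of more than $\varepsilon n$ indices with probability at most $e^{-\mathcal L}$. □

### 3.2 Centre Update

Algorithm 2 treats one level. Before every search it tests whether $\min_Y\hat f>\lambda-\varepsilon n$, and if so it stops at once. By Observation 7, searches are therefore only run on convex bodies.

> **Algorithm 2: Level($\lambda$)**
>
> Set $P\leftarrow P_0$, $v\leftarrow(y^0,\mathbf 1)$ and all $\Sigma_t\leftarrow I$. Run $\lceil\log_2(2/\varepsilon)\rceil$ phases, each consisting of the following steps.
>
> 1. Fix the data (3) and let $p$ be uniform.
> 2. For $t=1,\dots,T$:
>    - While Search returns a witness $\sigma$, set $P\leftarrow P\cap\{\sigma\ge0\}$.
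>    - Store the accepted triple as $(z_t,\Sigma'_t,h^t)$.
>    - Multiply each $p_r$ by $1+h_r^t/(2D)$ and renormalise.
> 3. With $\tau_r:=|\{t:h_r^t=2D\}|/T$, put $v':=\frac12\big(v+\frac1T\sum_tz_t+(0,3\tau)\big)$.
> 4. Set $v\leftarrow v'$ and $\Sigma_t\leftarrow\Sigma'_t$ for all $t$.
>
> Return the $y$-part of $v$.

**Lemma 9.** *Suppose a phase starts with (Inv1) and (Inv2) and is completed with regular searches. Then both invariants hold for the next phase, and*

$$\varphi(v')-\lambda\le\tfrac12(\varphi(v)-\lambda)+\tfrac32\varepsilon n.$$

**Proof.** (Inv1) follows from Lemma 6, because $P$ only shrinks. The cost estimate follows from $\varphi(z_t)\le\lambda$ and from $\sum_r\tau_r\le\varepsilon n$, which holds by (R3).

Also by (R3), the total of the unnormalised weights grows by a factor of at most $1+1/(16D)$ per step. Hence $\prod_t(1+h_r^t/(2D))\le ne^{T/(16D)}$ for every $r$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, we obtain

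$$\sum_th_r^t\le4D\ln n+T/4\le T/2. \tag{5}$$

In particular $Z_r:=\{t:h_r^t=0\}$ has at least $T/2$ elements.

Let $\sigma$ be a cut of $r$. Bound $\sigma(z_t)$ from below by (R2) if $h_r^t=0$, by (4) if $1\le h_r^t\le D$, and by $-3$ if $h_r^t=2D$. With (5) this gives

$$2\sigma(v')\ge\sigma(v)+\frac1{\alpha T}\sum_{t\in Z_r}\|\sigma\|_{\Sigma'_t}-\frac{\sigma(v)}2-3\tau_r+3\tau_r\ge\frac1{\alpha T}\sum_{t\in Z_r}\|\sigma\|_{\Sigma'_t}.$$

So fewer than $T/4$ indices $t\in Z_r$ have $\|\sigma\|_{\Sigma'_t}>8\alpha\sigma(v')$. The remaining indices of $Z_r$ establish (Inv2). □

### 3.3 Complexity Analysis

**Lemma 10.** *Suppose a phase starts with (Inv1) and (Inv2). As long as its searches are regular, the grades of the witnesses added to $P$, apart from one after which Algorithm 2 stops, sum to at most*

$$\Gamma:=40\,\omega_0d\,(1+\ln(4/\varepsilon))=\tilde O(\sqrt s\,d).$$

**Proof.** We show that a witness $\sigma$ of grade $h$ reduces $\Psi$ by at least $h/40$. To bound the new potential, evaluate its objective at the old minimiser. No term increases.

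If $h=1$, then (R1) and Lemma 5(ii) give a decrease of $\omega_0/5\ge1/40$.

If $h=2^{j+1}$, then $\sigma(z)<-2^j\sigma(v)$. By (Inv2), at least $T/4$ indices $t$ satisfy

$$\sigma(z)<-\frac{2^j}{8\alpha}\|\sigma\|_{\Sigma_t}=-5\|\sigma\|_{C_{t,j}}.$$

By Lemma 5(iii) the decrease is at least $\frac T4\cdot\frac{2^j}T\cdot\frac15=h/40$.

By Lemma 6 and Observation 7, the total decrease is at most $\omega_0d(1+\ln(4/\varepsilon))$. □

**Proof of Theorem 2.** Suppose first that all searches are regular. Initially $\varphi(v)-\lambda\le2n$. By Lemma 9, Algorithm 2 either proves $\min_Y\hat f>\lambda-\varepsilon n$ or returns $y$ with $f(y)\le\lambda+4\varepsilon n$.

Run it repeatedly, with $\lambda$ the midpoint between $\min_Y\hat f$ and the best upper bound so far. A gap of size $\Delta$ shrinks to at most $\Delta/2+4\varepsilon n$. The initial gap is at most $n$, so after $\lceil\log_2(1/\varepsilon)\rceil$ runs it is at most $9\varepsilon n$. In total there are $O(\log^2(2/\varepsilon))$ phases.

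We count the grades computed in one phase.

- A search returning a witness of grade $h$ in step 2 has computed $O(\kappa h)$ grades.
- A search returning in step 3 has $h=2D$. It has computed $O(\kappa D+\mathcal Lq)=O(\kappa h(1+q/D))$ grades.
- The at most $T$ accepting searches, and a possible last search, compute at most $n$ grades each.

By Lemma 10 the number of calls is

$$\tilde O\big(\Gamma+\Gamma q/D+nD\big)=\tilde O\big(\sqrt s\,d+s^{1/4}\sqrt{ndq}\big).$$

Up to the first irregular search, each phase contains at most $\Gamma+T+1$ searches. By Lemma 8, an irregular search occurs with probability at most $(c_1d/\varepsilon)^{O(1)}(d/\varepsilon)^{-c_1}$. This is below $1/10$ if $c_1$ is large. Aborting when the budget is exceeded makes the bound on the calls unconditional. Finally, replace $\varepsilon$ by $\varepsilon/9$. □

## 4 Lagrangian Relaxation of Packing Constraints

Let subproblem $r$ have a finite set $\mathcal X_r$ of columns $(c,a)$, including $(0,0)$. Each column has a profit $c\in[0,1]$ and a resource vector $a\in\{0,1\}^m$ with at most $k$ ones. For capacities $b\ge0$ consider

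$$\max\Big\{\sum_rc_r\ :\ \sum_ra_r\le b,\ \ (c_r,a_r)\in\operatorname{conv}\mathcal X_r\Big\}. \tag{6}$$

A call at prices $y\ge0$ returns a column of $\mathcal X_r$ maximising $c-\langle a,y\rangle$.

**Corollary 11.** *With $\tilde O(\sqrt k\,d+k^{3/4}\sqrt{nd/\varepsilon})$ calls one finds, with probability at least $9/10$, a feasible solution of (6) and prices whose Lagrangian bound exceeds its value by at most $\varepsilon n$.*

**Proof.** The dual function is $f(y)=\langle b,y\rangle+\sum_r\max_{(c,a)\in\mathcal X_r}(c-\langle a,y\rangle)$. Lowering a price from above one to one changes none of the maxima, so $f$ attains its minimum over $\mathbb R^m_+$ in $Y$. Apply Theorem 2 to $f/k$ with accuracy $\varepsilon/k$ and $s=O(k\log(2m))$.

Now restrict (6) to the returned columns and the zero columns. The dual function of this restricted problem also attains its minimum in $Y$, and it dominates $\hat f$. By linear programming duality the restricted optimum is at least $\min_Y\hat f\ge f(y)-\varepsilon n$. □

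**Remark 12.** If the optimum of (6) is $\Omega(n)$, the corollary gives relative error $O(\varepsilon)$. Subproblems of different scales can also be handled. If the gradients of $f_r$ have $\ell_1$-norm at most a known $L_r>0$, with mean $\bar L$, split $f_r$ into $\lceil L_r/\bar L\rceil$ equal summands. There are at most $2n$ of them, and Theorem 2 gives error $\varepsilon\sum_rL_r$ within the same bound.

## 5 A Lower Bound

We now prove Theorem 3. The instances have coefficients of both signs, so they are instances of (P) but not of (6). We may assume $\varepsilon=1/q$, which only weakens the demand on the algorithm.

**Observation 13.** *For $q\ge20$, $\Omega(m)$ calls are necessary.*

**Proof.** This argument is standard, compare [5]. Form $M=\lceil20n/q\rceil\le n$ disjoint blocks of $\lfloor m/M\rfloor$ coordinates, $m'\ge m/2$ coordinates in total. For uniform random bits $x_i$, let $f_r(y)$ be the maximum of $|y_i-x_i|$ over block $r$. All other terms are zero. Rounding a point with $f(y)\le n/q$ recovers at least $9/10$ of the bits. So the expected fraction recovered is at least $0.81$.

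A call can be answered by reading the bits of the block in order of decreasing $|y_i-\frac12|$, until $|y_i-x_i|\ge\frac12$ or the block ends. This reads at most two new bits in expectation. After $N$ calls, the expected fraction recovered is therefore at most $\frac12+N/m'$. □

It remains to treat $m\le nq$, since otherwise $\sqrt{nmq}\le m$. Fix an integer $L\ge1$ with $5/(2L+5)\le\gamma$. Constants may depend on $L$, and $q$ is sufficiently large. Let $Q$ be the largest power of two with $Q^{2L+5}\le mq/n$, and note that $q\le mq/n\le q^2$. In this section put

$$g:=4L+10,\qquad B:=\lfloor Q/(16g)^L\rfloor,\qquad T:=B^L,\qquad\Delta:=4^{-L}/Q,$$

$$M:=\lceil100n/(q\Delta)\rceil=\Theta(nQ/q),\qquad n_0:=\lfloor n/(2M)\rfloor=\Theta(q/Q).$$

Since $T\le Q^L\le q/Q^{5/2}$, we have $n_0\ge2T$.

Let $F$ be the field with $Q$ elements, and fix distinct $e_1,\dots,e_B\in F$. Let $\mathcal A$ be the set of polynomials over $F$ of degree at most $g$, and fix a subset $\mathcal A^+$ containing exactly half of them. Because $n_0T\le q^2\le(2Q)^g$, we have $|\mathcal A|=Q^{g+1}\ge100n_0T$.

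### 5.1 The Hidden Chain

We describe a random block; the instance will consist of $M$ independent copies. Take a rooted tree whose root has height $L$ and carries the interval $[0,T]$. A node $\nu$ of positive height has children $(\nu,i,x)$ for $1\le i\le B$ and $x\in F$. Child $(\nu,i,x)$ carries the $i$-th of $B$ equal parts of the interval of $\nu$. Thus the leaves carry intervals $[t-1,t]$.

Each non-root node has variables $y_{\nu,e,x,x'}\in[-1,1]$ for $e,x,x'\in F$. For $a,a'\in\mathcal A$ put

$$y_\nu(a,a'):=\frac1Q\sum_{e\in F}y_{\nu,e,a(e),a'(e)}.$$

Let $p_0=0$, and let $p_1,\dots,p_T\in\mathcal A$ be independent and uniform. Independently, choose distinct *owners* $o_1,\dots,o_T\in\{1,\dots,n_0\}$ uniformly. There are two kinds of functions, and each has the zero function among its minorants.

**Public functions.** There is one for each interval carried by an inner node, so at most $T$ in total. It has the minorants

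$$y_\nu(a_0,a_B)-\sum_{i=1}^By_{(\nu,i,a_0(e_i))}(a_{i-1},a_i) \tag{7}$$

for all nodes $\nu$ with this interval and all $a_0,\dots,a_B\in\mathcal A$. At the root, the first term is replaced by the constant $4^{-L}$, and we require $a_0=p_0$ and $a_B\in\mathcal A^+$.

**Hidden functions.** There are $n_0$ of them. For every $t$ and every leaf $\nu$ with interval $[t-1,t]$, each has all minorants $y_\nu(a,a')$ with $a\ne p_{t-1}$. Function $o_t$ has $y_\nu(p_{t-1},p_t)$ in addition.

Oracles break ties by a fixed order on all possible minorants. Let $\Phi\ge0$ be the sum of the functions of the block.

**Lemma 14.** *If $p_T\in\mathcal A^+$, then $\Phi\ge4^{-L}$ everywhere. Otherwise $\min\Phi=0$.*

**Proof.** Call the root *true*. If a true inner node $\nu$ carries $[t,t']$, call its children $(\nu,i,p_t(e_i))$ true. Each interval of the tree has exactly one true node.

Suppose $p_T\in\mathcal A^+$. At each true inner node take (7) with the *correct sequence*, which consists of the $p_t$ at the subdivision points of its interval. At each true leaf take the additional minorant of its owner. These minorants belong to different functions, and their sum telescopes to $4^{-L}$.

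Suppose $p_T\notin\mathcal A^+$. Put $\beta_j:=4^{-j}$ and $\eta_j:=(4g)^{j+1}/Q$, so that $B\eta_j\le\beta_L$ for $j<L$. At a true non-root node of height $j$ with interval $[t,t']$ set

$$y_{\nu,e,x,x'}:=\begin{cases}-\eta_j,&x\ne p_t(e),\\ \beta_j,&x=p_t(e),\ x'\ne p_{t'}(e),\\0,&\text{otherwise.}\end{cases}$$

All other variables are zero. Distinct polynomials in $\mathcal A$ agree in at most $g\le Q/2$ points. Therefore, at such a node,

$$\begin{aligned}
y_\nu(p_t,p_{t'})&=0,\\
y_\nu(p_t,a')&\in[\beta_j/2,\beta_j]&&\text{for }a'\ne p_{t'},\\
y_\nu(a,a')&\in[-\eta_j,-\eta_j/4]&&\text{for }a\ne p_t.
\end{aligned}$$

Hence all hidden minorants are nonpositive. The minorants (7) vanish at nodes that are not true. At a true node of height $j\ge1$ there are three cases.

- If $a_0\ne p_t$, then at most $g$ of the children in (7) are true. The sum in (7) is at least $-g\eta_{j-1}=-\eta_j/4$, so (7) is nonpositive.
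- If the sequence is correct, then (7) is zero.
- Otherwise $a_0=p_t$ and all children in (7) are true. The first incorrect $a_i$ contributes at least $\beta_{j-1}/2$. The sum is at least $2\beta_j-B\eta_{j-1}\ge\beta_j$, so (7) is nonpositive.

At the root only the third case occurs. Thus $\Phi(y)=0$. □

### 5.2 Counting the Calls

**Lemma 15.** *An algorithm making at most $n_0T/16$ calls to one block decides whether $p_T\in\mathcal A^+$ with probability at most $0.52$.*

**Proof.** We simulate the hidden oracles with a counter $k$, initially zero. At a call to function $r$, first increase $k$ by one if $k<T$ and $r=o_{k+1}$. Then answer as if $r$ had the following minorants besides zero, at the leaves with interval $[t-1,t]$:

- its actual minorants if $t\le k$;
- all $y_\nu(a,a')$ with $a\ne p_k$ if $t=k+1$;
- all $y_\nu(a,a')$ if $t>k+1$.

The owners are distinct, so $r$ does not own step $k+1$ after the update. Hence this set contains $W_r$. The simulated answer is thus the real one, unless it has $t>k+1$ and $a=p_{t-1}$. Given the simulated transcript, $p_{k+1},\dots,p_T$ are still independent and uniform. So this exception has probability at most $1/|\mathcal A|$ per call, and the two runs agree with probability at least $0.99$.

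When the counter reaches $k$, the owner $o_{k+1}$ is conditionally uniform on at least $n_0/2$ values. So the next increase takes more than $n_0/4$ calls with conditional probability at least $1/2$. By Hoeffding's inequality, reaching $T$ takes more than $n_0T/16$ calls except with probability $e^{-T/8}\le0.01$. While the counter is below $T$, the simulated run guesses correctly with probability $1/2$. □

**Proof of Theorem 3.** Take $M$ independent blocks on disjoint variables. They use at most $M(T+n_0)\le n$ functions and at most $2MQ^{2L+3}\le m$ variables. Pad with zero functions and unused variables, and set $b=0$. Map $[-1,1]$ affinely to $[0,1]$ and divide all functions by $Q\ge2(B+1)$. This gives an instance of (P) whose gradients have at most $Q^2\le q^\gamma$ nonzero entries. The gap in Lemma 14 becomes $\Delta$.

Suppose the algorithm makes at most $Mn_0T/400$ calls. Evaluate every block at its output, using at most $2n_0$ further calls per block. Guess $p_T\notin\mathcal A^+$ exactly for the blocks of value less than $\Delta$. By Lemma 14, each wrong guess contributes at least $\Delta$ to the error of the output. Since $\varepsilon n\le M\Delta/100$, the guess for a uniformly chosen block is right with probability at least $0.9\cdot0.99>0.89$.

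The algorithm makes more than $n_0T/20$ calls to this block with probability at most $1/20$. Simulating the other blocks ourselves, we obtain an algorithm for one block. It makes at most $n_0T/20+2n_0\le n_0T/16$ calls and succeeds with probability at least $0.84$. This contradicts Lemma 15.

The number of calls is therefore

$$\Omega(Mn_0T)=\Omega(nQ^L)=\Omega\big(n(mq/n)^{L/(2L+5)}\big)=\Omega\big(q^{-\gamma}\sqrt{nmq}\big).$$

Together with Observation 13 this proves the theorem. □
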